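# Exact Lagrangian Bounds for Bounded Integer Constraints: Polynomial with Randomization, Exponential without

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact maximization of the Lagrangian dual of a discrete minimization problem, given only an oracle that minimizes the Lagrangian. The objective is an arbitrary real-valued function. The $m$ constraint functions may be nonlinear, but take integer values in $[-R,R]$, and the multipliers range over a cube. We give a randomized algorithm that returns an exact maximizer with a certificate of optimality. Its expected number of oracle calls and real arithmetic operations is polynomial in $m$ and $R$, and does not depend on the objective, the constraint targets or the size of the cube. In contrast, every deterministic algorithm needs $(2R+1)^m/2$ calls in the worst case, and every randomized algorithm needs $\Omega(R)$. As a consequence, Tardos's theorem extends, with randomization, to bounded linear programs with exponentially many constraints, provided the coefficients are small integers and a most violated constraint can be found.

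## 1 Introduction

Lagrangian relaxation reduces a constrained problem to calls of a solver for the unconstrained one. Lim, Jung and Kohli [13] studied this reduction with the solver treated as a black box. For a constant number $m$ of constraints, their dual space search finds all facets of the dual function with a number of calls polynomial in the number of facets. They also gave a cutting plane variant that maximizes the dual for one constraint instance, but proved no better bound for it.

Even when the constraint functions are integers in $[-R,R]$, the dual can have $(2R+1)^m$ facets. The ellipsoid method avoids listing them, but its number of calls grows with the bit length of the objective values. This leaves a basic question about the black-box model. Can the best Lagrangian bound be computed exactly with polynomially many calls, whatever the objective is?

In this paper, we show that the answer depends on randomization. For integer constraints bounded by $R$ and multipliers in a cube, $\mathrm{poly}(m,R)$ expected calls and operations suffice for every real objective (Theorem 1). No linearity or submodularity is assumed. Every deterministic algorithm, including those of [13], needs exponentially many calls in the worst case, and no algorithm can replace $R$ by $\log R$ (Theorem 2). These results concern the dual bound and an optimal mixture of solutions. They do not close the duality gap.

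The difficulty is that facets can pass the optimum at exponentially many different distances, each negligible compared with the previous one. A deterministic search can be forced to visit these scales one by one. We query at random points instead. If the facets found there pass far from the optimum, then moving below their scale increases a bounded volume by a noticeable factor. If they pass close to it, their intersection lets us skip all the scales in between.

**Related work** Tardos [22] solved explicit linear programs in a number of operations independent of the objective and right-hand side. Frank and Tardos [6] treated oracle-defined polyhedra, but need both the coefficients and the right-hand sides to be bounded. In our dual, the right-hand sides are the arbitrary values of the objective. Jiang's algorithm [11] needs a minimizer of bounded bit length, which we do not have. Dadush, Végh and Zambelli [4] obtain exact solutions under a condition number bound, and note that strongly polynomial algorithms cannot be expected from a general separation oracle. A strongly polynomial algorithm for all explicit programs has recently been reported (see [23]). We do not use it, and Theorem 2 rules out a deterministic analogue in our model.

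For one multiplier, strongly polynomial bounds are known for linear objectives [19] and submodular ones [7]; see [9] for recent work. Parametric search [14, 16] handles a fixed number of multipliers, but must simulate the solver's code. To our knowledge, no bound polynomial in $m$ and independent of the objective values was known for general objectives.

We borrow several ideas. Lemma 3(a) is a form of the isolation lemma [15, 12]. Comparing numbers with an unknown optimum through a decision procedure is due to Megiddo [14]. Lemma 6 adapts the subspace concentration inequality for symmetric convex bodies [10]. Random points have been used for approximate convex optimization [1], and randomly perturbed MAP calls for sampling [18].

## 2 Setup

As in [13], we consider $\min\{f(x): H(x)=b,\ x\in\{0,1\}^n\}$ and its dual

$$g(\lambda)=\min_x L(x,\lambda),\qquad L(x,\lambda)=f(x)+\lambda\cdot(H(x)-b).$$

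Here $f$ is real-valued, $b\in\mathbb Q^m$, and $H(x)\in\{-R,\dots,R\}^m$ for a known integer $R\ge1$. The multipliers range over a given cube $S=\prod_i[l_i,l_i+M]$ with $M>0$. The offsets $l_i$ allow sign restrictions, and hence inequality constraints. For $\lambda\in S$, the oracle $\mathcal O(\lambda)$ returns some minimizer $x$ of $L(\cdot,\lambda)$, together with $f(x)$ and $H(x)$.

We count oracle calls, arithmetic operations and comparisons on real numbers, and draws of uniform random numbers. We do not analyze bit lengths.

**Theorem 1.** *There is a randomized algorithm that calls $\mathcal O$ only in $S$ and returns a maximizer $\lambda^*$ of $g$ over $S$. It also returns a distribution $\mu$ on at most $m+1$ minimizers of $L(\cdot,\lambda^*)$ such that*

$$\mathbb E_\mu f+\max_{\lambda\in S}\lambda\cdot(\mathbb E_\mu H-b)=g(\lambda^*).\tag{1}$$

*The output is always correct. The expected number of calls and operations is $\mathrm{poly}(m,R)$, independently of $f$, $b$ and $S$.*

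The left side of (1) is at least $g(\lambda)$ for every $\lambda\in S$, so $\mu$ certifies optimality.

**Theorem 2.** *(i) Suppose the image $Y$ of $H$ is symmetric about $b$. Every deterministic algorithm that computes $\max_S g$ for all $f$ makes at least $|Y|/2$ calls for some $f$. This is $2^{m-1}$ for $H(x)=x$ and $b=(\frac12,\dots,\frac12)$, and $(2R+1)^m/2$ for $Y=\{-R,\dots,R\}^m$ and $b=0$.*

*(ii) Let $m=1$ and $\zeta>0$. No randomized algorithm making fewer than $R$ calls returns a maximizer with probability above $\zeta$ on every instance.*

We call the elements of $Y$ *slopes*. For a slope $y$, put

$$f_y=\min\{f(x):H(x)=y\},\qquad \ell_y(\lambda)=f_y+\lambda\cdot(y-b).$$

Then $g=\min_y\ell_y$, and the oracle reveals a minimizing $y$ and its $f_y$. We write $\mathrm{gap}(\lambda)=\max_Sg-g(\lambda)$, and $\|\cdot\|$ for the maximum norm. A number is *moderate* if it is at most $2^{\mathrm{poly}(m,\log R)}$.

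We use five known results.

- **(T1)** [6] Given $v\in\mathbb Q^d$ and $N$, one can find in $\mathrm{poly}(d,\log N)$ operations an integer vector $\bar v$ of that bit length such that $\bar v\cdot e$ and $v\cdot e$ have the same sign for all integer $e$ with $\|e\|_1\le N$.
- **(T2)** [22] An explicit rational linear program can be solved in a number of operations polynomial in the size of its matrix.
- **(T3)** [8] Given values and supergradients, the ellipsoid method maximizes a concave function on a box, to within $\alpha$ times its variation there, in $\mathrm{poly}(m,\log(1/\alpha))$ steps.
- **(T4)** [8, Theorem 6.4.9] Let $P\subseteq\mathbb R^m$ be a polyhedron generated by integer points and rays of norm at most $R$, given by a linear minimization oracle. A deterministic algorithm, polynomial in $m$, $\log R$ and the size of $b$, either asserts $b\in P$ or returns an integer $a$ with $\min_{y\in P}a\cdot y>a\cdot b$.
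- **(T5)** [5] Let a convex body in $\mathbb R^k$ be given by a membership oracle, and lie between given concentric balls with radius ratio $\rho$. It can be sampled within total variation distance $\alpha$ of uniform in $\mathrm{poly}(k,\log\rho,1/\alpha)$ steps.

## 3 Our Algorithms

### 3.1 Searching at a Known Scale

Let $\Delta=(m+1)!\,(2R)^{m+1}$ and $C=m(2R+2)$. We first make the maximizer unique.

**Lemma 1.** *In $\mathrm{poly}(m,\log R)$ operations we can find $b'$, with $\|b'\|\le R+2$ and a moderate common denominator $Q$, with the following property. For every nonempty $Y'\subseteq Y$, the function $\min_{y\in Y'}\{f_y+\lambda\cdot(y-b')\}$ has a unique maximizer over $S$, and this point is also a maximizer when $b'$ is replaced by $b$. Moreover, for the dual with target $b'$, its maximizer $\lambda^*$, and $\Gamma=Q\Delta$,*

$$\|\lambda-\lambda^*\|/\Gamma\ \le\ \mathrm{gap}(\lambda)\ \le\ C\|\lambda-\lambda^*\|\qquad(\lambda\in S).\tag{2}$$

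*Proof.* Clip each $b_i$ to $[-R-1,R+1]$. This changes no maximizer, since $|b_i|>R$ forces $\lambda_i$ to an end of its interval.

We are maximizing $z-b\cdot\lambda$ over the pointed polyhedron $\{(\lambda,z):\lambda\in S,\ z\le f_y+\lambda\cdot y\ \ \forall y\in Y'\}$. By Cramer's rule, each edge has an integer direction of norm at most $\Delta$. Apply (T1) to $(-b,1)$ with $N=(m+1)\Delta$, obtaining $(-\bar b,q)$ with $q>0$ and $\|\bar b\|\le(R+1)q$. Put

$$K=2\Delta+1,\qquad Q=K^mq,\qquad b'=\big(K^m\bar b+(1,K,\dots,K^{m-1})\big)/Q.$$

The new objective is nonzero on every edge direction, and has the same sign as the old one whenever the old one is nonzero. So its optimum is a single vertex, at which the old objective has no improving edge.

The vector from this vertex to any point of the polyhedron is a nonnegative combination of the edge directions there. Each direction lowers the objective by at least $1/Q$, which gives the left inequality of (2). The right one holds because the dual is $C$-Lipschitz. ∎

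Until the last step of the proof of Theorem 1, we write $b$ for $b'$.

**Lemma 2.** *Given $c\in S$, $\delta>0$ and $\alpha\in(0,1)$, a procedure $Zoom$ finds $c'\in S$ with*

$$g(c')\ge g(c)+\min\{\mathrm{gap}(c),\delta\}-\alpha\delta$$

*in $\mathrm{poly}(m,\log R,\log(1/\alpha))$ steps.*

*Proof.* By concavity and (2), some point on the segment from $c$ to $\lambda^*$ lies within $\Gamma\delta$ of $c$ and improves $g$ by at least $\min\{\mathrm{gap}(c),\delta\}$. Apply (T3) to the box $\{\lambda\in S:\|\lambda-c\|\le\Gamma\delta\}$, on which $g$ varies by at most $2C\Gamma\delta$. ∎

We use $Zoom$ in two ways. If $\mathrm{gap}(c)\le\delta$, it gives a point with gap at most $\alpha\delta$. It also gives a *test at $\delta$*: take $\alpha=1/4$ and compare $g(c')-g(c)$ with $\delta/2$. The test correctly reports either "$\mathrm{gap}(c)\ge\delta/2$" or "$\mathrm{gap}(c)<\delta$".

### 3.2 Random Queries

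**Definition 1** (Slack and magnified dual)**.** *The slack of $y$ at a point $c$ is $w(y)=\ell_y(c)-g(c)\ge0$. For $\delta>0$, let*

$$\varphi_\delta(u)=\min_{y}\{w(y)/\delta+u\cdot y\},$$

*and let $y(u)$ be a minimizing slope. The point $u$ is $\gamma$-isolated if every other slope has value at least $\varphi_\delta(u)+\gamma$.*

The call $\mathcal O(c+\delta u)$ returns $y(u)$, which is unique for almost all $u$. The function $\varphi_\delta$ is $mR$-Lipschitz, and it can only increase when $\delta$ decreases. We also use this notation on a face of $S$ of dimension $k\le m$. There we restrict slopes to the coordinates of the face, and keep the lowest affine function for each restricted slope.

**Lemma 3.** *Let $u$ be uniform in a convex body $B\subset\mathbb R^k$ that contains an axis-parallel cube of side $s\le1$. Let $\eta\in(0,1]$ and $\gamma=\eta s/(8m^2R)$.*

*(a) The probability that $u$ is not $\gamma$-isolated is at most $\eta/2$.*

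*(b) If $\theta>0$, $\Pr[w(y(u))\ge\theta]\ge\eta$ and $\delta'\le\min\{\delta/2,\theta\}$, then $\mathbb E[\varphi_{\delta'}(u)-\varphi_\delta(u)]\ge\eta\gamma/2$.*

*Proof.* (a) Suppose another slope is within $\gamma$ of the minimum. It differs from $y(u)$ by at least $1$ in some coordinate $i$, so it overtakes $y(u)$ when $u_i$ moves by $\gamma$ in the appropriate direction. Hence $\varphi_\delta$ has a breakpoint within $\gamma$ of $u$ on the line in direction $i$.

Each such line has at most $2R$ breakpoints. So the bad set for coordinate $i$ has volume at most $4R\gamma\,\mathrm{vol}_{k-1}(\pi_iB)$, where $\pi_i$ deletes that coordinate. The Steiner symmetral of $B$ contains a double cone of height $s$ over $\pi_iB$, so $\mathrm{vol}\,B\ge s\,\mathrm{vol}_{k-1}(\pi_iB)/k$. Summing over $i$ bounds the probability by $4k^2R\gamma/s\le\eta/2$.

(b) With probability at least $\eta/2$, the point $u$ is isolated and $w(y(u))\ge\theta$. Passing to $\delta'$ then raises the value of $y(u)$ by at least $\theta/(2\delta')\ge\gamma$. The other slopes already exceed the minimum by $\gamma$. No value decreases at any $u$. ∎

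### 3.3 Algorithm for Estimating the Gap

Fix $c\in S$ and let $\tau=\mathrm{gap}(c)$. We describe a procedure $EstimateGap(c)$ that finds the unknown $\tau$ up to a moderate factor.

Let $A$ be a moderate bound on the norm of the vector returned by (T4), and put $\Lambda=8QCA$. A number $s\ge0$ is *small* if $s\le2\tau/\Lambda$, and *large* if $s>\Lambda\tau$. Zero is small. To *classify* $s>0$, we proceed as follows.

1. Test at $\Lambda s$. If the report is $\tau\ge\Lambda s/2$, then $s$ is small.
2. Otherwise test at $s/\Lambda$. If the report is $\tau<s/\Lambda$, then $s$ is large.
3. Otherwise $\sigma=\Lambda s$ satisfies $0<\tau\le\sigma\le2\Lambda^2\tau$. The whole of $EstimateGap$ then *halts* and returns $\sigma$.

By reflecting coordinates, assume each $c_i$ is at least as close to its lower end as to its upper end. We first classify the $2m$ distances from $c$ to the facets of $S$. The distances to upper ends are not small, because $\tau\le CM$. Let $I$ be the set of coordinates whose distance to the lower end is small. Let $N$ be the unknown set of slopes with small slack at $c$. It contains the slope returned by $\mathcal O(c)$.

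The subroutine $Probe(a)$ minimizes a linear function over $N$. Its input is a nonzero integer vector $a$ with $a_i\ge0$ for $i\in I$. Let $u_j=2^ja/\|a\|$, and let $J$ be least with $2^J>(2mR+1)\|a\|$.

```
Probe(a)
1  δ ← half of the smallest large distance from c to a facet of S
2  for j = 0, ..., J do
3      repeat
4          classify δ
5          draw u uniformly from u_j + [0,1]^m; get y from O(c + δu)
6          classify w(y)
7          if w(y) is large then δ ← min{δ/2, w(y)}
8      until w(y) is small
9      δ ← δ/2
10 return y
```

Figure 1: Linear minimization over the slopes of small slack

**Lemma 4.** *In expected $\mathrm{poly}(m,R,\log\|a\|)$ steps, $Probe(a)$ either halts with an estimate, or returns $y\in N$ such that $a\cdot y\le a\cdot y'$ for all slopes $y'$ with $w(y')\le\Lambda\tau$.*

*Proof.* Each new $\delta$ is at least half of a large number, so it is not small. Hence $\delta>\Lambda\tau$ at every query. At level $j$ we have $\delta\|u\|\le\delta(2^j+1)$, which is at most every large distance. Also $u_i\ge0$ on $I$. So all queries lie in $S$.

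For the last query and any $y'$ as in the statement, $u\cdot(y-y')\le w(y')/\delta<1$. Therefore $u_J\cdot(y-y')<2mR+1$, and the integer $a\cdot(y-y')$ is at most $0$.

For the running time, let $h(u)=\min_{y\in N}u\cdot y$. Let $\Phi$ be the mean of $\varphi_\delta$ over $u_j+[0,1]^m$. While $\delta$ is large, $\varphi_\delta\le h+1$, so $\Phi\le h(u_j)+mR+1$.

We claim that $\Phi\ge h(u_j)-5mR$ at the start of each level. For $j=0$ this follows from $w\ge0$ and $\|u_0\|=1$. When level $j$ ends, the last query has $\varphi_\delta(u)\ge h(u)$, so $\varphi_\delta(u_j)\ge h(u_j)-2mR$. Consequently

$$\varphi_{\delta/2}(u_{j+1})=2\varphi_\delta(u_j)\ge h(u_{j+1})-4mR,$$

and the claim follows by the Lipschitz bound.

Now consider one iteration, and let $\theta$ be a median of $w(y(u))$. With probability at least $1/2$, the observed slack is at most $\theta$. In that case the procedure halts, or the level ends, or $\theta>0$ and the new scale is at most $\min\{\delta/2,\theta\}$. In the last case, Lemma 3(b) with $\eta=1/2$ and $s=1$ raises $\Phi$ by at least $1/(64m^2R)$. Within a level $\Phi$ never decreases, and its range is at most $7mR$. So a level takes $O(m^3R^2)$ iterations in expectation. ∎

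After classifying the distances, $EstimateGap$ runs (T4) on the point $b$ and the polyhedron

$$P=\mathrm{conv}(N)+\mathrm{cone}\{e_i:i\in I\}.$$

A direction with $a_i<0$ for some $i\in I$ is unbounded, and $a=0$ is answered by $\mathcal O(c)$. All other directions are answered by $Probe$. If (T4) returns a separating vector $a$, we call $Probe(a)$ once more.

**Lemma 5.** *In expected $\mathrm{poly}(m,R)$ steps, $EstimateGap(c)$ does one of the following.*

*(a) It returns $\sigma$ with $0<\mathrm{gap}(c)\le\sigma\le2\Lambda^2\mathrm{gap}(c)$.*

*(b) It returns a set $Y'$ of observed slopes, all of slack zero at $c$, such that $c$ maximizes $\min_{y\in Y'}\ell_y$ over $S$. In this case $c=\lambda^*$.*

*Proof.* The time bound follows from (T4) and Lemma 4. Suppose no classification halts.

Assume first that (T4) returns a separating vector $a$. Then $a_i\ge0$ on $I$. By the final call of $Probe$, every $y'$ with $w(y')\le\Lambda\tau$ has $a\cdot(y'-b)>0$, and hence $a\cdot(y'-b)\ge1/Q$. Take $t=2Qτ$ if $\tau>0$, and a sufficiently small $t>0$ otherwise. Then $c+ta\in S$, and

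$$g(c+ta)-g(c)=\min_{y'}\{w(y')+t\,a\cdot(y'-b)\}>\tau.$$

Indeed, slopes with $w(y')\le\Lambda\tau$ contribute at least $t/Q$, and the others contribute at least $w(y')-tCA$. This contradicts the definition of $\tau$.

So (T4) asserts $b\in P$. Let $Y'$ consist of the slope returned by $\mathcal O(c)$ and those returned by $Probe$. All answers given to (T4) remain valid when $N$ is replaced by $Y'$. Hence

$$b=\sum_{y\in Y'}\mu_yy+\sum_{i\in I}\nu_ie_i$$

for a distribution $\mu$ and some $\nu\ge0$, and necessarily $\sum_i\nu_i\le C$. For every $\lambda\in S$,

$$\min_{y\in Y'}\ell_y(\lambda)-g(c)\le\sum_y\mu_yw(y)+\sum_{i\in I}\nu_i(c_i-\lambda_i)\le(1+C)\,\frac{2\tau}{\Lambda}.$$

Taking $\lambda=\lambda^*$ gives $\tau\le2(1+C)\tau/\Lambda$, so $\tau=0$. Then all small numbers are zero, and the same inequality gives (b). ∎

### 3.4 Algorithm for Maximizing the Dual

It remains to choose good points at which to estimate the gap. Set

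$$T=64m^2,\qquad \eta=\frac1{16T},\qquad \gamma=\frac{\eta}{8m^3R^2},\qquad \varepsilon=\frac{\gamma}{4C},\qquad \Lambda'=\max\Big\{4\Lambda^2C\Delta,\ \frac{3\Gamma}{\varepsilon}\Big\}.$$

The algorithm works in phases. Each phase starts with a scale $\delta\le M$ and a point $c$ with $\mathrm{gap}(c)\le\varepsilon\delta/\Gamma$. By (2), $\|c-\lambda^*\|\le\varepsilon\delta$.

```
MaximizeDual
1  δ ← M; use Zoom to find c with gap(c) ≤ εδ/Γ
2  loop
3      F ← {i : c_i is at least 2Γδ from both ends of its interval}
4      c̄ ← c, with each coordinate outside F moved to its nearer end
5      draw T independent points u, each within distance η/4 of uniform on
           B̄ = {u ∈ R^F : ‖u‖ ≤ Γ, 2g(c̄) − g(c̄+δu) − g(c̄−δu) ≤ δ}
6      for each u, get slopes y⁺, y⁻ from O(c̄+δu), O(c̄−δu), and form the
           equation ℓ_{y⁺}(λ) = ℓ_{y⁻}(λ), with λ_i = c̄_i outside F
7      if |F| of these equations have linearly independent coefficients
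           then ĉ ← their solution, clipped to S; else ĉ ← c
8      run EstimateGap(ĉ); if it returns Y′, then return ĉ and Y′
9      δ ← min{δ, σ}/Λ′; use Zoom to find c with gap(c) ≤ εδ/Γ
```

Figure 2: The main algorithm. If $F=\emptyset$, lines 5–7 set $\hat c=\bar c$.

In line 1, any starting point has gap at most $CM$. In line 9, one of $c$ and $\hat c$ is known to have gap at most $\min\{\delta,\sigma\}$, and we zoom from it. The body $\bar B$ is convex, contains $\{\|u\|\le1/(2C)\}$, and has a membership test that queries only points of $S$. So (T5) applies, and a phase takes expected $\mathrm{poly}(m,R)$ steps.

**Regular phases.** Let $d_i$ be the distance from $\lambda_i^*$ to the nearer end of its interval. A phase is *regular* if no $d_i$ lies in $(\varepsilon\delta,3\Gamma\delta]$. The scale drops by a factor of at least $3\Gamma/\varepsilon$ per phase, so at most $m$ phases are not regular.

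In a regular phase, $F=\{i:d_i>3\Gamma\delta\}$. This set only grows with time, so it takes at most $m+1$ values. Fix one of them and put $k=|F|$. Let $\lambda^\circ$ be $\lambda^*$ with the coordinates outside $F$ moved to their nearer ends, and let $d=\|\lambda^\circ-\lambda^*\|$. In every regular phase with this $F$, we have $d\le\varepsilon\delta$. The points $\bar c$ and $\lambda^\circ$ agree outside $F$, and $\|\bar c-\lambda^\circ\|\le\varepsilon\delta$.

Suppose $k\ge1$. We apply Definition 1 on this face, with slacks measured at $\lambda^\circ$.

**Definition 2** (Potential)**.** *For $u\in\mathbb R^F$, let*

$$W_\delta(u)=-\varphi_\delta(u)-\varphi_\delta(-u)=\frac{2g(\lambda^\circ)-g(\lambda^\circ+\delta u)-g(\lambda^\circ-\delta u)}{\delta}.$$

*Let $B_\delta=\{W_\delta\le1\}$, $V_\delta=\int_{B_\delta}(1-W_\delta)$, and $\Psi_\delta=V_\delta\cdot\mathrm{vol}\,B_\delta$.*

The function $W_\delta$ is convex, even and nonnegative, and $W_\delta(u)\le2mR\|u\|$. It can only decrease when $\delta$ decreases, so both factors of $\Psi_\delta$ can only increase. In a regular phase, (2) gives $W_\delta(u)\ge2-2C\varepsilon>1$ when $\|u\|=\Gamma$. Therefore

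$$\{\|u\|\le 1/(2mR)\}\subseteq B_\delta\subseteq\{\|u\|<\Gamma\},\qquad \tfrac12(2mR)^{-2k}\le\Psi_\delta\le(2\Gamma)^{2k}.\tag{3}$$

The next lemma says that the sampled equations determine a point, unless the potential is about to grow anyway.

**Lemma 6.** *In a regular phase, let $u$ be uniform in $B_\delta$. Suppose that for some $e\ne0$,*

$$\Pr\big[(y(u)-y(-u))\cdot e\ne0\big]<\frac1{8m}.$$

*Then $\mathrm{vol}\,B_{\delta'}\ge(1+\frac1{4m})\,\mathrm{vol}\,B_\delta$ for all $\delta'\le\delta/2$.*

*Proof.* Write $B=B_\delta$ and $W=W_\delta$. Almost everywhere, $\nabla W(u)=y(-u)-y(u)$. Let $E\subseteq B$ be the set where the gradient exists and is orthogonal to $e$. By convexity, each point of $E$ minimizes $W$ on its line parallel to $e$.

Let $\Pi$ be the orthogonal projection of $B$ along $e$, and let $r(p)$ be the length of the chord of $B$ over $p\in\Pi$. Take $t=1-1/(2m)$. Since $tB\subseteq\{W\le t\}$, every line over $t\Pi$ meets $\{W\le t\}$. So all points of $E$ over $t\Pi$ have $W\le t$. The function $r$ is concave and even, which gives $r(tp)\ge r(p)$. Hence

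$$\mathrm{vol}\{W\le t\}\ge\int_{t\Pi}r-\mathrm{vol}(B\setminus E)\ge\Big(t^{k-1}-\frac1{8m}\Big)\mathrm{vol}\,B.$$

By definition, $B_{t\delta}=t^{-1}\{W\le t\}$. Since $t^{-1}\ge1+1/(2m)$ and $t^{-k}\le2$, we get $\mathrm{vol}\,B_{t\delta}\ge(1+\frac1{4m})\mathrm{vol}\,B$. Finally, $\delta'\le t\delta$. ∎

**Lemma 7.** *Condition on the history before a regular phase, and let $\delta'$ be the next scale. With probability at least $1/2$, one of the following holds: the algorithm returns; or $\delta'\le d$; or $k\ge1$ and $\Psi_{\delta'}\ge(1+\eta\gamma/2)\Psi_\delta$.*

*Proof.* If $k=0$, then $\hat c=\lambda^\circ$ has gap at most $Cd$, and Lemma 5 gives one of the first two outcomes. If $k\ge1$ and Lemma 6 applies, the third outcome is certain. Assume neither is the case.

First consider $T$ independent *ideal* samples $u$, uniform in $B_\delta$, with slopes $y(u)$ and $y(-u)$. Until the differences $y(u)-y(-u)$ span $\mathbb R^F$, each sample raises their rank with probability at least $1/(8m)$. The expected number of samples needed is at most $8m^2$. By Markov's inequality, $T$ samples fail to span with probability at most $1/8$.

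Let $\theta\ge0$ be the largest number with $\Pr[w(y(u))\ge\theta]\ge\eta$. The body $B_\delta$ is symmetric. So the probability that one of the $2T$ slopes has slack above $\theta$ is at most $2T\eta=1/8$.

Next we couple the actual samples with the ideal ones. Replacing $\lambda^\circ$ by $\bar c$ changes $W_\delta$ by at most $4C\varepsilon=\gamma$. By convexity and (3),

$$B_\delta/(1+\gamma)\subseteq\bar B\subseteq(1+\gamma)B_\delta.$$

The two uniform distributions are thus within distance $2m\gamma\le\eta/4$, and the sampler adds $\eta/4$. By Lemma 3(a) with $s=1/(mR)$, both $u$ and $-u$ are $\gamma$-isolated except with probability $\eta$. In that case, shifting the center by $\varepsilon\delta$ changes neither slope, because $2mR\varepsilon<\gamma$. So all actual slopes equal the ideal ones except with probability $2T\eta=1/8$.

With probability at least $5/8$, therefore, line 7 solves a nonsingular system whose equations hold at $\lambda^\circ$ with error at most $\theta$. Its coefficients are integers of absolute value at most $2R$. Cramer's rule gives $\|\hat c-\lambda^\circ\|\le\Delta\theta$, and clipping preserves this bound. Hence

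$$\mathrm{gap}(\hat c)\le2C\Delta\max\{\theta,d\}.$$

By Lemma 5 and the choice of $\Lambda'$, either the algorithm returns or $0<\delta'\le\max\{\theta,d\}$. If $\delta'\le d$, we are done. Otherwise $\delta'\le\theta$, and Lemma 3(b) gives

$$V_{\delta'}-V_\delta\ge\int_{B_\delta}(\varphi_{\delta'}-\varphi_\delta)\ge\frac{\eta\gamma}2\,\mathrm{vol}\,B_\delta\ge\frac{\eta\gamma}2V_\delta.\qquad∎$$

*Proof of Theorem 1.* Fix a value of $F$. Once $\delta'\le d$, no later regular phase has this $F$, since such a phase needs $d\le\varepsilon\delta$. By (3) and monotonicity, the third outcome of Lemma 7 occurs at most $1+O(m\log(mR\Gamma)/(\eta\gamma))$ times for this $F$. There are at most $m+1$ values of $F$ and at most $m$ irregular phases. So the expected number of phases, and hence of steps, is $\mathrm{poly}(m,R)$.

By Lemma 5, the algorithm returns $\lambda^*$ and a set $Y'$ of slopes of slack zero at $\lambda^*$, such that $\lambda^*$ maximizes $\min_{y\in Y'}\ell_y$. By Lemma 1, this remains true for the original target $b$. Thus $b$ is a convex combination of $Y'$ plus a nonnegative combination of the inward normals of $S$ at $\lambda^*$. We find a basic such representation by (T2). Its weights on $Y'$, placed on the corresponding oracle answers, give $\mu$. They satisfy (1), because $\lambda^*$ maximizes $\lambda\cdot(\mathbb E_\mu H-b)$ over $S$. ∎

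## 4 Lower Bounds

*Proof of Theorem 2(i).* The objective will depend on $x$ only through $H(x)$. An adversary keeps a set of *revealed* slopes, whose values $f_y$ are fixed, and a nonempty open set $U\subseteq\mathrm{int}(S)\times\mathbb R$. Each $(c,z)\in U$ defines an instance, in which every unrevealed slope has

$$\ell_y(\lambda)=z+(\lambda-c)\cdot(y-b).$$

The invariant is that all these instances agree with the answers given so far, and that $\ell_y(c)>z$ for all revealed $y$. Initially nothing is revealed.

Given a query $\lambda$, the values $\ell_y(\lambda)$ of the unrevealed slopes are distinct nonconstant affine functions of $(c,z)$. Choose $(c_0,z_0)\in U$ at which they differ from one another and from the values of all revealed slopes. If a revealed slope attains the minimum, return it. Otherwise the minimizer $y$ is unique. Fix $f_y$ slightly above its value at $(c_0,z_0)$, so that $y$ is still the unique minimizer, and reveal and return it. In both cases, shrink $U$ to a small neighbourhood of $(c_0,z_0)$. Earlier answers remain valid, since we only raised the value of a slope that had never been returned.

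After fewer than $|Y|/2$ queries, some pair $y,\ 2b-y$ is unrevealed, where possibly $y=b$. The average of their two functions is the constant $z$, so $g\le z$. Also $g(c)=z$. Hence $\max_Sg=z$, which is not constant on $U$, and the algorithm errs on some instance. ∎

*Proof of Theorem 2(ii).* Let $S=[0,1]$, $b=0$ and $0<\alpha\le1/2$. Draw $\xi_1,\dots,\xi_R$ independently and uniformly from $[0,1]$. For $1\le j\le R$, put

$$c_j=\sum_{i\le j}\alpha^i\xi_i,\qquad z_j=-2R\sum_{i\le j}\alpha^i,\qquad t_j(\lambda)=z_j-(R+1-j)|\lambda-c_j|.$$

The function $g=\min_jt_j$ is the dual of an instance with slopes $\pm1,\dots,\pm R$. Its unique maximizer is $c_R$, because $t_j(c_R)\ge z_R$ for all $j$. For $i>j$,

$$t_i(\lambda)-t_j(\lambda)\ge|\lambda-c_j|-6R\alpha^{j+1}.$$

Fix the algorithm's random choices, and regard its output as query number $R$. Consider the run in which query $j$ is answered using only $t_1,\dots,t_j$. In this run, query $j$ depends only on $\xi_1,\dots,\xi_{j-1}$. So it lies within $6R\alpha^{j+1}$ of $c_j$ with probability at most $12R\alpha$. If none of these $R$ events occurs, the run is the true run and its output is not $c_R$. The success probability is thus at most $12R^2\alpha$, which is below $\zeta$ for small $\alpha$. ∎

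The instances in these proofs use values of very high precision. This is unavoidable, since the ellipsoid method is polynomial in the bit length of $f$.

## 5 Applications

**Image segmentation and submodular energies.** The size, moment and boundary constraints of [13] can be written with integer-valued functions bounded by a polynomial in the number of pixels. So can label counts in any number of overlapping regions. Suppose $L(\cdot,\lambda)$ is submodular for all $\lambda\in S$, with $f$ and $H$ given only by value oracles. Strongly polynomial submodular minimization [21] then implements $\mathcal O$. By Theorem 1, the exact dual bound takes expected $\mathrm{poly}(n,m,R)$ operations and evaluations.

**Linear programs with exponentially many constraints.**

**Corollary 1.** *Let $Y\subseteq\{-R,\dots,R\}^m$, let the numbers $f_y$ be arbitrary reals, let $v\in\mathbb Q^m$, and let $S$ be a given cube. Suppose that, for $\lambda\in S$, an oracle returns a pair $(y,f_y)$ maximizing $y\cdot\lambda-f_y$ whenever this maximum is positive, and reports feasibility otherwise. Then*

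$$\max\{v\cdot\lambda:\ \lambda\in S,\ \ y\cdot\lambda\le f_y\ \ \forall y\in Y\}$$

*can be solved, or found infeasible, in expected $\mathrm{poly}(m,R)$ calls and operations.*

*Proof.* Choose a rational $\kappa>0$ with $\kappa m\Delta\|v\|_1<1$. Apply Theorem 1 to

$$g(\lambda)=\min\Big\{0,\ \min_y(f_y-y\cdot\lambda)\Big\}+\kappa\,v\cdot\lambda.$$

Suppose the program is feasible. A point of $S$ with maximum violation $s>0$ lies within $m\Delta s$ of a feasible point [20, Theorem 10.5], and that point has larger $g$. So every maximizer of $g$ is feasible, and hence optimal. ∎

**Linear constraints with large coefficients.** The dependence on $R$ becomes logarithmic for linear constraints, if the solver accepts arbitrary unary terms.

**Corollary 2.** *Let $G$ be an $m\times n$ integer matrix with entries below $2^J$ in absolute value, and let $b\in\mathbb Q^m$. Suppose a bound on $\max|f|$ is given, and an oracle minimizes $f(x)+c\cdot x$ for any $c\in\mathbb R^n$. Then $\min\{\mathbb E_\mu f:\mathbb E_\mu[Gx]=b\}$, over distributions $\mu$ on $\{0,1\}^n$, can be solved or found infeasible in expected $\mathrm{poly}(n,m,J)$ calls and operations.*

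*Proof.* Write $G=\sum_{j<J}2^jG_j$, where the $G_j$ have entries in $\{0,\pm1\}$. Add variables $v_0,\dots,v_{J-1}\in\{-2n,2n\}^m$, and impose in expectation

$$v_0=G_0x,\qquad 2v_j=v_{j-1}+2G_jx\quad(1\le j<J),\qquad v_{J-1}=b/2^{J-1}.$$

These force $\mathbb Ev_j=2^{-j}\sum_{i\le j}2^iG_i\,\mathbb Ex$, which lies in $[-2n,2n]^m$. So the two problems are equivalent. The new one has $R\le8n$, and its Lagrangian is minimized by one oracle call and a choice of signs.

If the problem is feasible, Cramer's rule bounds some dual maximizer in terms of $\max|f|$. Take $S$ to contain all points within this bound in its interior. Equality in (1) then forces $\mathbb E_\mu H$ to equal its target, and $\mu$ is optimal. If the returned $\mu$ misses the target, the problem is infeasible. ∎

**Combinatorial auctions.** The configuration LP assigns to each bidder a distribution over bundles, uses each item at most once in expectation, and maximizes the expected welfare. For general valuations it can be solved with demand queries in time that depends on the precision of the values [3]; see also [17].

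**Corollary 3.** *For $m$ items and $k$ bidders with arbitrary monotone real valuations $v_j$ satisfying $v_j(\emptyset)=0$, the configuration LP and optimal dual prices can be computed with expected $\mathrm{poly}(m,k)$ demand queries, value queries and operations.*

*Proof.* Let $x$ list one bundle per bidder, let $f$ be minus the total value, and let $H_i(x)\le k$ count the bundles containing item $i$. Take $b=(1,\dots,1)$ and $S=[0,M]^m$, where $M$ exceeds every bidder's value for the set of all items. A call of $\mathcal O$ consists of $k$ demand queries and $k$ value queries.

Nobody demands an item priced near $M$, so no maximizer has $\lambda_i^*=M$. By (1), $\mathbb E_\mu H_i\le1$ for all $i$, with equality where $\lambda^*_i>0$. Hence $\mathbb E_\mu f=g(\lambda^*)$, and the marginals of $\mu$ are optimal. ∎

These prices are Walrasian whenever a Walrasian equilibrium exists [2].

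## References

[1] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51, 2004.

[2] S. Bikhchandani and J. W. Mamer. Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory*, 74, 1997.

[3] L. Blumrosen and N. Nisan. On the computational power of demand queries. *SIAM Journal on Computing*, 39, 2009.

[4] D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. In *SODA*, 2022. arXiv:2606.11820.

[5] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*, 11, 1997.

[6] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

[7] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *IPCO*, 2017.

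[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] S. Gupta and A. Zhu. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.

[10] M. Henk, A. Schürmann, and J. M. Wills. Ehrhart polynomials and successive minima. *Mathematika*, 52, 2005.

[11] H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70, 2023.

[12] A. R. Klivans and D. Spielman. Randomness efficient identity testing of multivariate polynomials. In *STOC*, 2001.

[13] Y. Lim, K. Jung, and P. Kohli. Constrained discrete optimization via dual space search. See also Multi-dimensional parametric mincuts for constrained MAP inference, arXiv:1307.7793.

[14] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4, 1979.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

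[16] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *Journal of Algorithms*, 13, 1992.

[17] R. Paes Leme and S. C. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. *Mathematical Programming*, 179, 2020.

[18] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

[19] T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80, 2000.

[22] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34, 1986.

[23] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
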